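# A Short Convergence Proof for Personalized Federated PCA

Claude

*Autonomous unpublished manuscript*

***Abstract*—Personalized PCA lets clients with heterogeneous data learn individual Principal Components (PCs) while collaborating through a global PC matrix. Ozkara, Huang and Diggavi derived a hierarchical Bayes objective for this task and showed that alternating Stiefel gradient descent approaches stationarity at rate $\mathcal O(1/T)$. Their analysis combines Lipschitz estimates for two nonlinear matrix gradients with two general inequalities on the Stiefel manifold. In this work, we give a self-contained proof that needs no Lipschitz estimate. On the manifold, the objective coincides with a function that is a concave quadratic in each variable. For a concave function, the decrease in one retracted step follows from a single trace inequality. The argument gives the original bound for the original learning rates, and also for larger ones: the global learning rate can be increased by a factor of at least 30.**

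## I. Introduction

In federated Principal Component Analysis (PCA), a client may have too few samples to estimate its PCs alone, while one set of PCs may not fit all clients. Ozkara, Huang and Diggavi [1] address this by placing a prior, centered at a global PC matrix, on the probabilistic PCA model of [2]. Their main theorem is an $\mathcal O(1/T)$ stationarity bound for alternating Stiefel gradient descent with prescribed learning rates. Its proof uses a retraction estimate and a Lipschitz type inequality from [3], together with Lipschitz constants for the local and global gradients. The adaptive extension in [4] is analyzed with the same ingredients.

Gradient descent on manifolds also has a general theory, for one block of variables [5] and for several [6]. Combined with compactness, it gives an $\mathcal O(1/T)$ rate for sufficiently small learning rates, but this does not certify the rates prescribed in [1]. The shortest explicit descent argument that we know is [7, Lemma 3.2]. It still requires a Lipschitz constant, a gradient bound and two retraction estimates.

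We replace smoothness by concavity, building on several known ideas. Journée, Nesterov, Richtárik and Sepulchre [8] modify an objective off the Stiefel manifold to make it convex, and then bound it by its linearization. They use this to analyze a different iteration, the generalized power method. Our estimate of the retraction error is a trace version of the Frobenius norm estimate in [7, Lemma A.2]. The operator norm of the gradient already appears in [3, Lemma 2.4], and the final telescoping step is standard [5]. Our contributions are the following:

- **Structure:** We observe that the whole objective of [1], including the regularizer, has an extension off the manifold that is concave in each variable.
- **Proof:** We deduce the main theorem of [1] using elementary linear algebra. We invoke no result from the works above, and we neither differentiate a matrix inverse nor compare gradients at two points.
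- **Learning rates:** We obtain an explicit range of learning rates that contains those of [1], and we show that our per-update constants cannot be improved.

**Outline.** Section II sets up the notation and the objective. Section III recalls the algorithm and states the theorem, which is proved in full in Section IV. Section V gives an example showing that the constants are tight.

## II. Preliminaries and Problem Formulation

### A. Preliminaries

We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $\operatorname{sym}(M)=\frac12(M+M^\top)$. Let $St(d,r)=\{X\in\mathbb R^{d\times r}:X^\top X=I\}$ be the Stiefel manifold. Its elements have operator norm one. The tangent space at $X$ is $\mathcal T_X=\{Z:\operatorname{sym}(X^\top Z)=0\}$, and the orthogonal projection onto it is

$$\mathcal P_{\mathcal T_X}(A)=A-X\operatorname{sym}(X^\top A).$$

For $Z\in\mathcal T_X$ we have $(X+Z)^\top(X+Z)=I+Z^\top Z$. Hence the polar retraction

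$$\mathcal R_X(Z)=(X+Z)(I+Z^\top Z)^{-1/2}$$

lies in $St(d,r)$. The Stiefel gradient of a differentiable function $\psi$ is $\operatorname{grad}\psi(X)=\mathcal P_{\mathcal T_X}(\nabla\psi(X))$.

### B. Problem Formulation

There are $m$ clients. Client $i$ holds $n$ samples, which form the columns of $Y_i\in\mathbb R^{d\times n}$, and we set $S_i=\frac1nY_iY_i^\top\succeq0$. Let $\sigma_\epsilon^2>0$ be the noise variance and $\sigma_U^2>0$ the heterogeneity parameter. With $W=UU^\top+\sigma_\epsilon^2I$, the loss of client $i$ is

$$f_i(V,U)=\frac n2\Big(\log\det W+\operatorname{tr}(W^{-1}S_i)\Big)+\frac{\|\mathcal P_{\mathcal T_V}(U)\|_F^2}{2\sigma_U^2}.\tag{1}$$

The problem of [1] is to minimize

$$f(V,\{U_i\}_i)=\frac1m\sum_{i=1}^mf_i(V,U_i)$$

over a global PC matrix $V$ and personalized PC matrices $U_1,\dots,U_m$, all in $St(d,r)$.

## III. Main Results

**Algorithm 1** (Alternating Stiefel gradient descent [1]). Start from any $V_0,U_{1,0},\dots,U_{m,0}\in St(d,r)$. For $t=1,\dots,T$, perform the following two updates.

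1. *Personalized update.* For each client $i$,
$$g_{U_i}^t=\operatorname{grad}_Uf_i(V_{t-1},U_{i,t-1}),\qquad U_{i,t}=\mathcal R_{U_{i,t-1}}(-\alpha g_{U_i}^t).$$
2. *Global update.*
$$g_V^t=\operatorname{grad}_Vf(V_{t-1},\{U_{i,t}\}_i),\qquad V_t=\mathcal R_{V_{t-1}}(-\beta g_V^t).$$

In the federated implementation, client $i$ sends $V_{t-1}-\beta\operatorname{grad}_Vf_i(V_{t-1},U_{i,t})$ to the server. Averaging these messages and subtracting $V_{t-1}$ gives $-\beta g_V^t$.

### A. Convergence Result

The analysis rests on two lemmas. The first describes one step on a concave function.

**Lemma 1** (Descent under concavity)**.** *Let $\psi:\mathbb R^{d\times r}\to\mathbb R$ be concave and differentiable. Let $X\in St(d,r)$ satisfy $\|\nabla\psi(X)\|_{op}\le K$, and let $g=\operatorname{grad}\psi(X)$. Then, for every $\eta>0$,*

$$\psi(X)-\psi(\mathcal R_X(-\eta g))\ge\eta\Big(1-\frac{\eta K}2\Big)\|g\|_F^2.\tag{2}$$

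The second shows that (1) has the required form. Of the data assumptions in [1], we need only the operator norm bound, which is denoted there by $G_{max,op}$.

**Assumption 1.** *$\|S_i\|_{op}\le G$ for all $i$.*

Define

$$\kappa=\frac n{\sigma_\epsilon^2(1+\sigma_\epsilon^2)},\qquad K_U=\kappa G+\frac1{\sigma_U^2},\qquad K_V=\frac1{\sigma_U^2}.$$

**Lemma 2** (Concave extension)**.** *For a suitable constant $c_i$, the loss $f_i$ agrees on $St(d,r)\times St(d,r)$ with*

$$\tilde f_i(V,U)=c_i-\frac\kappa2\|S_i^{1/2}U\|_F^2-\frac1{2\sigma_U^2}\|\operatorname{sym}(V^\top U)\|_F^2.\tag{3}$$

*The function $\tilde f_i$ is concave on $\mathbb R^{d\times r}$ in each argument separately. Under Assumption 1, $\|\nabla_U\tilde f_i\|_{op}\le K_U$ and $\|\nabla_V\tilde f_i\|_{op}\le K_V$ whenever $U,V\in St(d,r)$.*

To state the theorem, we recall the learning rates prescribed in [1]:

$$\alpha=\min\Big\{\frac1{2C_1G_1+L_{gu}(C_1^2G_1^2+1)},1\Big\},\qquad\beta=\min\Big\{\frac1{2C_2G_2+L_{gv}(C_2^2G_2^2+1)},1\Big\}.\tag{4}$$

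Here $C_1,C_2$ are retraction constants and $G_1,G_2$ bound the Stiefel gradients. We use only that these four numbers are nonnegative. The other two constants, written out, are

$$L_{gu}=n\Big(\frac1{\sigma_\epsilon^2}+\frac{G+1}{\sigma_\epsilon^4}+\frac{2G}{\sigma_\epsilon^6}\Big)+\frac3{\sigma_U^2},\qquad L_{gv}=\frac{30}{\sigma_U^2}.$$

**Theorem 1.** *Let Assumption 1 hold, and run Algorithm 1 with $0<\alpha\le1/K_U$ and $0<\beta\le1/K_V$. Put*

$$E_t=\|g_V^t\|_F^2+\frac1m\sum_{i=1}^m\|g_{U_i}^t\|_F^2,\qquad\Delta_T=f(V_0,\{U_{i,0}\}_i)-f(V_T,\{U_{i,T}\}_i).$$

*Then, for every $T\ge1$,*

$$\min_{1\le t\le T}E_t\le\frac1T\sum_{t=1}^TE_t\le\frac{2\Delta_T}{\min\{\alpha,\beta\}\,T}.\tag{5}$$

*In particular, (5) holds for the learning rates (4).*

**Remark 1.** *The last assertion is Theorem 1 of [1]. Two misprints there should be kept in mind when comparing the statements.*

- *The displayed theorem in [1] has a stray sum over $t$ inside the minimum over $t$. The bound derived in [1, Sec. IV-C] is (5).*
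- *The formula for $\nabla_Uf_i$ in [1, Fact 1] has the coefficient $n/2$ where differentiating (1) gives $n$. We use the gradient of (1), as the algorithm specifies. The printed formula is the gradient of the loss with its likelihood term halved, and our proof covers that loss too, with $\kappa/2$ in place of $\kappa$.*

**Remark 2.** *By (3), $0\le c_i-f_i\le rK_U/2$ on the manifold, so $\Delta_T\le rK_U/2$. For $\alpha=1/K_U$ and $\beta=1/K_V$, every initialization therefore satisfies*

$$\min_{1\le t\le T}E_t\le\frac rT\Big(\frac{nG}{\sigma_\epsilon^2(1+\sigma_\epsilon^2)}+\frac1{\sigma_U^2}\Big)^2.$$

*This makes explicit the observation in [1, Remark 1] that the optimization guarantee improves as $\sigma_U^2$ grows.*

## IV. Proof of Theorem 1

We first prove Lemmas 1 and 2. Together they yield the following bound for one iteration, which we then sum over $t$.

**Lemma 3** (Sufficient Decrease)**.** *Under the hypotheses of Theorem 1, for every $t\ge1$,*

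$$f(V_{t-1},\{U_{i,t-1}\}_i)-f(V_t,\{U_{i,t}\}_i)\ge\frac\alpha{2m}\sum_{i=1}^m\|g_{U_i}^t\|_F^2+\frac\beta2\|g_V^t\|_F^2.$$

### A. Useful Relations and Lemmas

**Fact 1.** *If $M,N\in\mathbb R^{r\times r}$ and $N$ is symmetric positive semidefinite, then $|\operatorname{tr}(MN)|\le\|M\|_{op}\operatorname{tr}N$.*

Indeed, if $N$ has orthonormal eigenvectors $e_j$ and eigenvalues $\nu_j\ge0$, then $\operatorname{tr}(MN)=\sum_j\nu_j\,e_j^\top Me_j$.

**Fact 2.** *Differentiable functions that agree on $St(d,r)$ have the same Stiefel gradient.*

Indeed, for $Z\in\mathcal T_X$ we have $\mathcal R_X(\tau Z)=X+\tau Z+O(\tau^2)$. Thus $\langle\operatorname{grad}\psi(X),Z\rangle=\frac{d}{d\tau}\psi(\mathcal R_X(\tau Z))|_{\tau=0}$, which involves only values of $\psi$ on the manifold.

*Proof of Lemma 1.* Put $A=\nabla\psi(X)$, $X^+=\mathcal R_X(-\eta g)$ and $N=(I+\eta^2g^\top g)^{1/2}-I$. Applying $0\le\sqrt{1+x}-1\le x/2$ to the eigenvalues of $\eta^2g^\top g$ gives

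$$N\succeq0,\qquad\operatorname{tr}N\le\frac{\eta^2}2\|g\|_F^2.$$

By the definition of the retraction, $X^+(I+N)=X-\eta g$, that is,

$$X-X^+=\eta g+X^+N.$$

Since $g$ is an orthogonal projection of $A$, we have $\langle A,g\rangle=\|g\|_F^2$. Also, $\|A^\top X^+\|_{op}\le K$. Concavity and Fact 1 now give

$$\begin{aligned}\psi(X)-\psi(X^+)&\ge\langle A,X-X^+\rangle=\eta\|g\|_F^2+\operatorname{tr}(A^\top X^+N)\\&\ge\eta\|g\|_F^2-K\operatorname{tr}N\ge\Big(\eta-\frac{K\eta^2}2\Big)\|g\|_F^2.\qquad\square\end{aligned}$$

*Proof of Lemma 2.* Let $U,V\in St(d,r)$ and $B=\operatorname{sym}(V^\top U)$. The matrix $W$ acts as $1+\sigma_\epsilon^2$ on the column space of $U$ and as $\sigma_\epsilon^2$ on its orthogonal complement. Hence $\det W$ does not depend on $U$, and

$$W^{-1}=\frac I{\sigma_\epsilon^2}-\frac{UU^\top}{\sigma_\epsilon^2(1+\sigma_\epsilon^2)}.$$

The decomposition $U=\mathcal P_{\mathcal T_V}(U)+VB$ is orthogonal, so

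$$\|\mathcal P_{\mathcal T_V}(U)\|_F^2=r-\|B\|_F^2.$$

Substituting these identities into (1) gives (3).

With either argument fixed, each matrix inside a norm in (3) is an affine function of the other argument. This proves concavity. Finally,

$$\nabla_U\tilde f_i=-\kappa S_iU-\frac{VB}{\sigma_U^2},\qquad\nabla_V\tilde f_i=-\frac{UB}{\sigma_U^2}.$$

The gradient bounds follow because $U$, $V$ and $B$ have operator norm at most one. $\square$

### B. Proof of Lemma 3, Sufficient Decrease

By Lemma 2 and Fact 2, replacing each $f_i$ by $\tilde f_i$ leaves the Stiefel gradients, the iterates and their losses unchanged. Apply Lemma 1 to $\psi=\tilde f_i(V_{t-1},\cdot)$ at $U_{i,t-1}$. Since $\alpha K_U\le1$,

$$f_i(V_{t-1},U_{i,t-1})-f_i(V_{t-1},U_{i,t})\ge\frac\alpha2\|g_{U_i}^t\|_F^2.\tag{6}$$

Next, $\psi=\frac1m\sum_i\tilde f_i(\cdot,U_{i,t})$ is concave, and its gradient at $V_{t-1}$ has operator norm at most $K_V$. Since $\beta K_V\le1$, Lemma 1 gives

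$$f(V_{t-1},\{U_{i,t}\}_i)-f(V_t,\{U_{i,t}\}_i)\ge\frac\beta2\|g_V^t\|_F^2.\tag{7}$$

Averaging (6) over $i$ and adding (7) proves the lemma. $\square$

### C. Final Bound

Summing Lemma 3 over $t=1,\dots,T$ gives

$$\Delta_T\ge\frac{\min\{\alpha,\beta\}}2\sum_{t=1}^TE_t,$$

which implies (5). The learning rates (4) lie in the required range, because they satisfy

$$\frac1\alpha\ge L_{gu}\ge\frac{nG}{\sigma_\epsilon^4}+\frac1{\sigma_U^2}\ge K_U,\qquad\frac1\beta\ge L_{gv}=30K_V.$$

This completes the proof of Theorem 1. $\square$

## V. A Tight Example

The following example is not needed for the proof. It shows that the argument loses nothing in the worst case for a single update.

Take $m=1$, $(d,r)=(2,1)$ and $S_1=\operatorname{diag}(G,0)$, and write $x(\theta)=(\cos\theta,\sin\theta)^\top$. Fix one argument of $f$ at $x(0)$ and let the other be $x(\theta)$. By (3), the loss is a constant plus

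$$\ell(\theta)=\frac K2\sin^2\theta,$$

where $K=K_U$ if $U$ varies and $K=K_V$ if $V$ varies. The Stiefel gradient is $g=\ell'(\theta)x'(\theta)$. A step with learning rate $\eta$ moves the angle to

$$\theta^+=\theta-\arctan\big(\eta\,\ell'(\theta)\big)=(1-\eta K)\theta+O(\theta^3).$$

Therefore

$$\lim_{\theta\to0}\frac{\ell(\theta)-\ell(\theta^+)}{\|g\|_F^2}=\frac{1-(1-\eta K)^2}{2K}=\eta\Big(1-\frac{\eta K}2\Big),$$

which matches (2). Hence $1/K_U$ and $1/K_V$ are the largest learning rates for which the respective update guarantees a decrease of $\frac\eta2\|g\|_F^2$ from every feasible point, for all data satisfying Assumption 1. Above twice these values, an update can increase the loss.

## VI. Conclusion

We proved the convergence theorem of [1] from two elementary observations. The personalized PCA objective has an extension that is concave in each variable, and the error of the polar retraction is controlled by the trace of a positive semidefinite matrix. The proof needs no smoothness constants, and it gives larger learning rates that can be computed directly from $n$, $G$, $\sigma_\epsilon^2$ and $\sigma_U^2$. Since Lemma 1 holds for every differentiable concave function, the same argument applies to other priors whose penalties have differentiable extensions that are concave in each variable.
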